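# Regular Approximate Saddle Points and Maximal Multipliers for Convex Optimization in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Lagrangian of a convex program has a point which is both an ε-saddle point and an ε-quasisaddle point. For programs on a Banach space with finitely many continuous convex constraints, the Slater condition and a finite, possibly unattained, infimum, we show that it has one for every ε > 0. The multiplier can be fixed in advance, anywhere in the closure of the set of Pareto maximal Lagrange multipliers. For small η the primal point can be found within $\sqrt\eta\,(1+\|y\|)$ of any η-minimum $y$. Neither this set of multipliers nor the linear growth in $\|y\|$ can be improved in general. Among closed convex constraint cones with nonempty interior, the existence theorem holds for all such programs exactly when the cone is polyhedral.

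**Key Words:** Approximate saddle points, Ekeland variational principle, Lagrange multipliers, minimizing sequences, polyhedral cones.

**AMS subject classification:** 90C25, 90C46, 49J52.

## 1 Value and Stationarity Together: Basic Motivation

A point can be nearly optimal in two senses. Its value may be close to the infimum, or the objective may have a small slope there. Ekeland's principle gives points with both properties, which are called regular ε-minima.

For the Lagrangian of a convex program the two senses lead to ε-saddle points and ε-quasisaddle points. Dutta (2005, Theorem 4.1) shows that, under the Slater condition, an ε-minimum has a multiplier of the first kind and an ε-quasiminimum has one of the second kind. A regular ε-minimum thus receives two multipliers, and nothing ties them together. We ask whether a single primal-dual pair can serve both purposes. Such a pair is primal feasible and dual feasible, and has both a small duality gap and a small Karush-Kuhn-Tucker residual.

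If the infimum is attained, an exact saddle point will do. Otherwise some care is needed. Consider

$$\min |x_1|\quad\text{subject to}\quad \exp(-x_2)-x_1\le0 .$$

Every $\lambda\in[0,1]$ solves the dual problem. But at each feasible point the derivative of the Lagrangian in $x_1$ equals $1-\lambda$, so only the largest multiplier works for all ε. Next consider

$$\min x_1\quad\text{subject to}\quad \begin{pmatrix}x_1&1\\1&x_2\end{pmatrix}\succeq0 .$$

The Slater condition holds, and the only dual feasible multiplier is $\mu_0$, where $\mu_t=\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix}$. The Lagrangian at $(x,\mu_t)$ equals $2t-t^2x_2$. Hence $\mu_0$ is never nearly stationary, whatever $x$ may be, and the desired pair does not exist.

Both examples are instances of the problem

$$\min f(x)\quad\text{subject to}\quad x\in S=\{x\in X: -g(x)\in K\},\tag{MP}$$

where $X$ and $Z$ are real Banach spaces, $g:X\to Z$, and $K\subseteq Z$ is a closed convex cone with nonempty interior. The dual cone is $K^*=\{\lambda\in Z^*:\langle\lambda,u\rangle\ge0\ \ \forall u\in K\}$. We write $\le$ for the orders induced by $K$ and $K^*$, and $\partial$ for the convex subdifferential. Dual spaces carry the norm topology unless we say otherwise. The case of $m$ inequality constraints is $Z=R^m$, $K=R^m_+$.

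Our aim is to explain the two examples for convex programs with a Slater point and a finite value. Section 2 contains the definitions. In Section 3 we prove a multiplier rule along feasible minimizing sequences, with a prescribed maximal multiplier. In Section 4 we answer the question affirmatively for polyhedral $K$ and show that the answer is sharp. In Section 5 we prove that it is negative for every other $K$. We also show that it remains affirmative for semi-infinite programs in finitely many variables with a compact metric index set.

The solution concepts used here go back to Loridan (1982). McLinden (1982) applied Ekeland's principle to minimax problems, and Kamburova et al. (2023) obtain saddle points after uniformly small perturbations. By the second example, no principle valid for all convex-concave functions can contain our existence theorem. Minimizing and stationary sequences of constrained problems were compared by Chou et al. (1998). Bertsekas et al. (2006) study multipliers of convex programs that need not have a solution, with emphasis on the multiplier of least norm.

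The results closest to Section 3 are the multiplier rules at infinity in $R^n$. Pham (2017) treats polynomial programs. Kim et al. (2023, Corollary 6.3) allow nonconvex data, but require the constraints to be Lipschitz at infinity and to satisfy a constraint qualification at infinity. For convex programs, Bao and Nam (2026) use a sum rule at infinity to split asymptotic stationarity into an objective part and a feasible-set part. In the convex case we need no hypothesis on the data at infinity. The Slater condition suffices, the space may be infinite dimensional, and the multiplier can be prescribed.

## 2 Basic Definitions and Tools

**Definition 2.1.** We call (MP) a *Slater program* if the following conditions hold.

i) $f:X\to R\cup\{+\infty\}$ is proper, lower-semicontinuous and convex.

ii) $g$ is continuous on $X$ and convex with respect to the order of $K$.

iii) There is $\hat x\in\operatorname{dom}f$ with $e:=-g(\hat x)\in\operatorname{int}K$.

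iv) The value $v=\inf_Sf$ is finite.

The Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$ for $\lambda\in K^*$. Since $K$ contains a ball about $e$, there is $c>0$ with

$$\|\lambda\|\le c\langle\lambda,e\rangle,\quad\forall\lambda\in K^*.\tag{2.1}$$

**Definition 2.2.** A point $x\in S$ is an *ε-minimum* if $f(x)\le v+\varepsilon$. It is an *ε-quasiminimum* if $f(x)\le f(z)+\sqrt\varepsilon\|z-x\|$ for all $z\in S$. It is a *regular ε-minimum* if it is both.

**Definition 2.3.** A pair $(x,\lambda)\in\operatorname{dom}f\times K^*$ is an *ε-saddle point* if

$$L(x,\mu)-\varepsilon\le L(x,\lambda)\le L(z,\lambda)+\varepsilon\tag{2.2}$$

for all $z\in X$ and $\mu\in K^*$. It is an *ε-quasisaddle point* if, for all such $z$ and $\mu$,

$$L(x,\mu)-\sqrt\varepsilon\|\mu-\lambda\|\le L(x,\lambda)\le L(z,\lambda)+\sqrt\varepsilon\|z-x\|.\tag{2.3}$$

We call it a *regular ε-saddle point* if both (2.2) and (2.3) hold.

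Observe that (2.2) forces $x\in S$, for otherwise $L(x,\cdot)$ is unbounded above. It also forces $L(\cdot,\lambda)$ to be bounded below.

We shall use two classical theorems.

**Theorem 2.1** (Ekeland (1974)). *Let $F$ be proper, lower-semicontinuous and bounded below on a closed set $S\subseteq X$. Let $y\in S$ satisfy $F(y)\le\inf_SF+\eta$ with $\eta>0$, and let $r>0$. Then there is $x\in S$ with $F(x)\le F(y)$ and $\|x-y\|\le r$ which minimizes $F+(\eta/r)\|\cdot-x\|$ over $S$.*

**Theorem 2.2** (see Luenberger (1969), Section 8.3). *For a Slater program there is $\lambda\in K^*$ with $L(z,\lambda)\ge v$ for all $z\in X$. If $x$ solves the program, then $\langle\lambda,g(x)\rangle=0$ and $x$ minimizes $L(\cdot,\lambda)$.*

**Definition 2.4.** The set of *Lagrange multipliers* is
$$\Lambda=\{\lambda\in K^*:L(z,\lambda)\ge v\ \ \forall z\in X\}.$$
We denote by $\operatorname{Max}\Lambda$ the set of $\lambda\in\Lambda$ such that $\mu\in\Lambda$ and $\mu\ge\lambda$ imply $\mu=\lambda$.

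On $\Lambda$ we have $\langle\lambda,e\rangle\le f(\hat x)-v$, so $\Lambda$ is weak-star compact by (2.1). Again by (2.1), every maximizer of $\langle\cdot,e\rangle$ over $\Lambda$ is maximal. Thus $\operatorname{Max}\Lambda\neq\emptyset$.

In infinite dimensions $g$ may be unbounded on bounded sets. The following folklore observation takes the place of boundedness. What matters is that the radius does not depend on the point.

**Lemma 2.1.** *There is $\rho>0$ such that for every $a\in X$ there is $M(a)\ge0$ with*
$$g(a+w)-g(a)\le M(a)e\quad\text{whenever }\|w\|\le\rho .$$

*Proof.* By continuity choose $\rho$ so that $g(2w)\le g(0)+e$ for $\|w\|\le\rho$. Convexity gives $g(a+w)\le\frac12(g(2a)+g(0)+e)$. Finally, every element of $Z$ is majorized by a nonnegative multiple of $e$. □

## 3 Optimality Conditions with a Prescribed Multiplier

The proof of the next theorem borrows two known devices. We apply Ekeland's principle with a radius proportional to $1+\|y\|$, which yields sequences of the type introduced by Cerami (1978). We then bound the terms of a sum of subgradients one at a time, as is usual in proofs of sum theorems for monotone operators (see Rockafellar (1970)).

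**Theorem 3.1.** *Let* (MP) *be a Slater program. Let $\lambda\in\operatorname{Max}\Lambda$, or let $K=R^m_+$ and $\lambda\in\operatorname{cl}\operatorname{Max}\Lambda$. Let $0<\eta_k\to0$ and let $y_k$ be an $\eta_k$-minimum. Then for all large $k$ there are $x_k\in S$, $\xi_k\in\partial f(x_k)$ and $\zeta_k\in\partial\langle\lambda,g\rangle(x_k)$ such that*

*i) $\|x_k-y_k\|\le\sqrt{\eta_k}\,(1+\|y_k\|)$;*

*ii) $f(x_k)\le v+\sqrt{\eta_k}$ and $|\langle\lambda,g(x_k)\rangle|\le\sqrt{\eta_k}$;*

*iii) the sequences $(\xi_k)$ and $(\zeta_k)$ are bounded and $\|\xi_k+\zeta_k\|\to0$.*

*If $K=R^m_+$, then moreover $\zeta_k=\sum_{\lambda_i>0}\lambda_i\zeta_{i,k}$ with bounded sequences $\zeta_{i,k}\in\partial g_i(x_k)$.*

*Proof.* Put $t_k=\sqrt{\eta_k}$ and $\delta_k=t_k/(1+\|y_k\|)$. We may assume that $t_k\le1/2$.

*Step 1. Approximate multipliers converging to a given $\lambda\in\operatorname{Max}\Lambda$.* Consider
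$$F_k=f+(1-t_k)\langle\lambda,g\rangle=t_kf+(1-t_k)L(\cdot,\lambda).$$
On $S$ we have $F_k\ge v+t_k(f-v)\ge v$. Also $F_k(y_k)\le f(y_k)\le v+t_k^2$. Theorem 2.1 with $r=t_k(1+\|y_k\|)$ gives a point $x_k\in S$ which minimizes $F_k+\delta_k\|\cdot-x_k\|$ over $S$ and satisfies $F_k(x_k)\le v+t_k^2$. In particular

$$\|x_k-y_k\|\le t_k(1+\|y_k\|),\qquad f(x_k)\le v+t_k .\tag{3.1}$$

Theorem 2.2, applied to this perturbed program, gives $\nu_k\in K^*$ with $\langle\nu_k,g(x_k)\rangle=0$. For $\mu_k=(1-t_k)\lambda+\nu_k$ we then have $L(x_k,\mu_k)=F_k(x_k)$, and so

$$v\le L(x_k,\mu_k)\le v+t_k^2,\qquad L(x_k,\mu_k)\le L(z,\mu_k)+\delta_k\|z-x_k\|\quad\forall z\in X.\tag{3.2}$$

By (3.1) we have $\delta_k\|x_k\|\le t_k+t_k^2$. Hence

$$\delta_k\|z-x_k\|\to0\quad\text{for each fixed }z\in X.\tag{3.3}$$

It follows that $\liminf_kL(z,\mu_k)\ge v$ for every $z$. Taking $z=\hat x$ and using (2.1), we see that $(\mu_k)$ is bounded. Each of its weak-star cluster points $\mu$ therefore lies in $\Lambda$. Also $\mu\ge\lambda$, because $\mu_k\ge(1-t_k)\lambda$. Maximality gives $\mu=\lambda$. Thus $\nu_k\to0$ in the weak-star topology. In particular $\langle\nu_k,e\rangle\to0$, and (2.1) gives $\|\nu_k\|\to0$.

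*Step 2. The closure, for $K=R^m_+$.* Let $\lambda^j\in\operatorname{Max}\Lambda$ converge to $\lambda$. Step 1 gives pairs $(x_k^j,\mu_k^j)$ with $\mu^j_k\to\lambda^j$ as $k\to\infty$. The bounds in (3.1) and (3.2) do not depend on $j$. Letting $j=j(k)$ tend to infinity slowly enough, we obtain pairs $(x_k,\mu_k)$ satisfying (3.1)–(3.3), with $\mu_k\in R^m_+$ and $\mu_k\to\lambda$.

Let $s_k$ be the least nonnegative number with $\mu_k\ge(1-s_k)\lambda$. Then $s_k\to0$. So in both cases of the theorem we have, for large $k$,

$$\mu_k=(1-s_k)\lambda+\nu_k,\qquad 0\le s_k\le\tfrac12,\quad s_k\to0,\quad\nu_k\in K^*,\quad\|\nu_k\|\to0,\tag{3.4}$$

where $s_k=t_k$ in the case of Step 1.

*Step 3. Replacing $\mu_k$ by $\lambda$.* Assertions i) and ii) follow from (3.1), since $0\ge\langle\lambda,g(x_k)\rangle\ge v-f(x_k)$.

By (3.2) and the convex sum rule there are $\xi_k\in\partial f(x_k)$, $\zeta_k\in\partial\langle\lambda,g\rangle(x_k)$ and $\theta_k\in\partial\langle\nu_k,g\rangle(x_k)$ such that
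$$p_k:=\xi_k+(1-s_k)\zeta_k+\theta_k\quad\text{satisfies}\quad\|p_k\|\le\delta_k .$$
Fix $a\in\operatorname{dom}f$ and put
$$E_k(a)=L(a,\mu_k)-L(x_k,\mu_k)+\delta_k\|a-x_k\| .$$
By (3.2)–(3.4) we have $E_k(a)\to L(a,\lambda)-v$.

Let $\|w\|\le\rho$. Write the subgradient inequalities for $\xi_k$ and $(1-s_k)\zeta_k$ at the point $a$, and the one for $\theta_k$ at the point $a+w$. Their sum is
$$\langle p_k,a-x_k\rangle+\langle\theta_k,w\rangle\le L(a,\mu_k)-L(x_k,\mu_k)+\langle\nu_k,g(a+w)-g(a)\rangle .$$
Using Lemma 2.1 and taking the supremum over $w$, we get
$$\rho\|\theta_k\|\le E_k(a)+M(a)\langle\nu_k,e\rangle .$$
Hence $\rho\limsup_k\|\theta_k\|\le L(a,\lambda)-v$. The right side can be made arbitrarily small, because $L(y_j,\lambda)\le v+\eta_j$. As $\rho$ does not depend on $a$, we conclude that $\theta_k\to0$.

If instead we use the point $a+w$ only in the inequality for $\zeta_k$, the same computation gives
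$$\rho(1-s_k)\|\zeta_k\|\le E_k(a)+M(a)\langle\lambda,e\rangle .$$
Thus $(\zeta_k)$ is bounded, and
$$\xi_k+\zeta_k=p_k+s_k\zeta_k-\theta_k\to0 .$$
In particular $(\xi_k)$ is bounded, which proves iii).

For $K=R^m_+$ the sum rule gives $\zeta_k=\sum_{\lambda_i>0}\lambda_i\zeta_{i,k}$ with $\zeta_{i,k}\in\partial g_i(x_k)$. Using $a+w$ only in the inequality for $\zeta_{i,k}$ gives $\rho(1-s_k)\lambda_i\|\zeta_{i,k}\|\le E_k(a)+M(a)\lambda_ie_i$. □

For a convex function $\varphi$ on $R^n$, let $\partial\varphi(\infty)$ be the set of limits of subgradients at points whose norms tend to infinity (see Kim et al. (2023), Proposition 4.4).

**Corollary 3.1.** *Let* (MP) *be a Slater program with $X=R^n$ and $K=R^m_+$ whose infimum is not attained. Then for every $\lambda\in\operatorname{cl}\operatorname{Max}\Lambda$,*
$$0\in\partial f(\infty)+\sum_{\lambda_i>0}\lambda_i\,\partial g_i(\infty).$$
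*All the terms are limits along one feasible minimizing sequence, on which $\lambda_ig_i\to0$ for each $i$.*

*Proof.* The points $x_k$ of Theorem 3.1 tend to infinity, since a cluster point would be a minimizer. Pass to a subsequence along which $\xi_k$ and all the $\zeta_{i,k}$ converge. The last assertion follows from ii), because each $\lambda_ig_i(x_k)$ is nonpositive. □

## 4 Regular Approximate Saddle Points

The cone $K$ is *polyhedral* if it is an intersection of finitely many closed half-spaces. Equivalently, $K^*$ is generated by finitely many vectors. We can now answer the question of Section 1.

**Theorem 4.1.** *Let* (MP) *be a Slater program with polyhedral $K$. Let $\lambda\in\operatorname{Max}\Lambda$, or let $K=R^m_+$ and $\lambda\in\operatorname{cl}\operatorname{Max}\Lambda$. Then for every $\varepsilon>0$ there is $\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and $y$ is an $\eta$-minimum, then there is $x$ with*
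$$\|x-y\|\le\sqrt\eta\,(1+\|y\|)$$
*such that $(x,\lambda)$ is a regular ε-saddle point.*

*Proof.* We first show that there is $C>0$ with

$$\langle\mu-\lambda,u\rangle\le C\,\|\mu-\lambda\|\,|\langle\lambda,u\rangle|,\quad\forall\mu\in K^*,\ u\in-K.\tag{4.1}$$

Let $a_1,\dots,a_q$ generate $K^*$. By Carathéodory's theorem $\mu-\lambda$ is a nonnegative combination of a linearly independent subfamily of $a_1,\dots,a_q,-\lambda$. There are finitely many such subfamilies. Hence $\mu-\lambda=\kappa-\beta\lambda$ with $\kappa\in K^*$ and $0\le\beta\le C\|\mu-\lambda\|$, where $C$ does not depend on $\mu$. Since $\langle\kappa,u\rangle\le0$, this gives (4.1).

Suppose that the theorem fails for some ε. Then there are $\eta_k\to0$ and $\eta_k$-minima $y_k$ for which no suitable $x$ exists. Take $x_k,\xi_k,\zeta_k$ from Theorem 3.1. For all $z\in X$ and $\mu\in K^*$ we have
$$L(x_k,\mu)\le f(x_k)\le v+\sqrt{\eta_k}\le L(z,\lambda)+\sqrt{\eta_k}.$$
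Taking first $z=x_k$ and then $\mu=\lambda$, we obtain (2.2) for large $k$.

The vector $\xi_k+\zeta_k$ is a subgradient of $L(\cdot,\lambda)$ at $x_k$ and tends to zero. So the right inequality in (2.3) holds for large $k$. Finally (4.1) gives
$$L(x_k,\mu)-L(x_k,\lambda)\le C\sqrt{\eta_k}\,\|\mu-\lambda\|,$$
which yields the left inequality for large $k$. This contradicts the choice of $y_k$. □

If the multiplier is not prescribed, the primal point can also be taken to be a regular minimum. The two parts of Theorem 4.1 of Dutta (2005) then hold with one multiplier.

**Corollary 4.1.** *For a Slater program with $K=R^m_+$ there is $\lambda\in\Lambda$ such that, for every $\varepsilon>0$, some regular ε-minimum $x$ makes $(x,\lambda)$ a regular ε-saddle point.*

*Proof.* Run Step 1 of the proof of Theorem 3.1 with $F_k=f$. Then $x_k$ is a regular $\eta_k$-minimum, (3.1)–(3.3) hold, and $(\mu_k)$ is bounded with its cluster points in $\Lambda$. Pass to a subsequence with $\mu_k\to\lambda$. Then (3.4) holds as in Step 2. Step 3 and the estimates in the proof of Theorem 4.1 do not use maximality, so they apply to this subsequence. □

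**Remark 4.1.** The Slater condition cannot be dropped, even when both kinds of approximate saddle points exist separately. Consider $\min x$ subject to $x^2\le0$. For large $\lambda$ the pair $(0,\lambda)$ is an ε-saddle point and $(-1/(2\lambda),\lambda)$ is an ε-quasisaddle point. A regular pair must have $x=0$, where the derivative of $L(\cdot,\lambda)$ is $1$. So there is none for $\varepsilon<1$.

The next two results show that Theorem 4.1 is sharp. The first concerns the multipliers.

**Proposition 4.1.** *Every nonempty compact convex set $\Lambda_0\subseteq R^m_+$ is the multiplier set $\Lambda$ of a Slater program on Euclidean $R^{m+1}$, with $K=R^m_+$, all of whose regular ε-saddle points satisfy $\operatorname{dist}(\lambda,\operatorname{Max}\Lambda)\le\sqrt\varepsilon$. For this program a fixed $\lambda$ serves for every $\varepsilon>0$ if and only if $\lambda\in\operatorname{cl}\operatorname{Max}\Lambda$.*

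*Proof.* Let $\sigma(x)=\max_{\mu\in\Lambda_0}\langle\mu,x\rangle$. For $(x,t)\in R^m\times R$ put
$$f(x,t)=\sigma(x),\qquad g_i(x,t)=\exp(-t)-x_i .$$
This is a Slater program with $v=0$. Its Lagrangian is $\sigma(x)-\langle\lambda,x\rangle+\exp(-t)\sum_i\lambda_i$. This is nonnegative for $\lambda\in\Lambda_0$ and unbounded below otherwise, so $\Lambda=\Lambda_0$.

Let $((x,t),\lambda)$ be a regular ε-saddle point. Feasibility gives $x_i>0$ for all $i$. The right inequality in (2.3), with $t$ fixed, gives $\mu\in\partial\sigma(x)$ with $\|\mu-\lambda\|\le\sqrt\varepsilon$. This $\mu$ maximizes $\langle\cdot,x\rangle$ over $\Lambda$, and is therefore maximal. The last assertion now follows from Theorem 4.1. □

In Ekeland's principle the displacement does not depend on the position of the starting point. Here no sublinear bound is possible.

**Proposition 4.2.** *Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(r)/r\to0$ as $r\to\infty$. There is a Slater program on $R^3$, with the maximum norm and one constraint, which has $1/k$-minima $y_k$ such that*
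$$\|x-y_k\|>\omega(\|y_k\|)$$
*for all $k$ and all regular ε-saddle points $(x,\lambda)$ with $\varepsilon<1$.*

*Proof.* Choose $r_1\ge1$ and $r_{k+1}\ge12r_k$ so large that $\omega(r_k)<4^{-k}r_k/(2k^2)$ for all $k$. Put
$$\ell_k(x_1,x_2)=-4^{-k}\big(r_k(1+x_1/k)+x_2\big),\qquad\varphi=\sup_k\ell_k .$$
Since $4^{-k}r_k\to\infty$, we have $\ell_k\to-\infty$ pointwise. So $\varphi$ is finite and convex, hence continuous. The functions
$$f(x)=\max\{x_1,0\},\qquad g(x)=\varphi(x_1,x_2)-x_3$$
define a Slater program with $v=0$. Let
$$y_k=\big(1/k,\ r_k,\ -4^{-k}r_k(2+k^{-2})\big).$$
The third coordinate is $\ell_k(1/k,r_k)$, and it is at least $-3\cdot4^{-k}r_k$. For $j<k$ we have $\ell_j(1/k,r_k)\le-4^{-j}r_k\le-4\cdot4^{-k}r_k$. For $j>k$ we have $\ell_j(1/k,r_k)\le-4^{-j}r_j\le-3\cdot4^{-k}r_k$. Thus $y_k\in S$, $f(y_k)=1/k$ and $\|y_k\|=r_k$.

Let $(x,\lambda)$ be a regular ε-saddle point with $\varepsilon<1$. Since $L(\cdot,\lambda)$ is bounded below, letting the third coordinate tend to $+\infty$ shows that $\lambda=0$. The right inequality in (2.3) at $z=(0,x_2,x_3)$ then forces $x_1\le0$. As $x\in S$, we get
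$$x_3\ge\ell_k(x_1,x_2)\ge-4^{-k}(r_k+x_2).$$
With $\Delta=\|x-y_k\|$ this gives
$$-4^{-k}r_k(2+k^{-2})+\Delta\ge-4^{-k}(2r_k+\Delta).$$
Hence $\Delta\ge4^{-k}r_k/(2k^2)>\omega(r_k)$. □

## 5 Non-Polyhedral Cones

For any $K$, Theorem 3.1 gives pairs satisfying both inequalities in (2.2) and the right inequality in (2.3). Only the remaining inequality used polyhedrality, through (4.1). We now show that this restriction is necessary.

We need two results on polytopes.

- By Klee (1959), a finite-dimensional compact convex set is a polytope if all its plane sections are polytopes.
- By Lindenstrauss (1966), the unit ball of an infinite-dimensional dual Banach space has a section by a finite-dimensional subspace which is not a polytope.

For $\lambda\in K^*$ put $T(\lambda)=\{s(\mu-\lambda):s\ge0,\ \mu\in K^*\}$. The following lemma is classical when $Z$ is finite dimensional.

**Lemma 5.1.** *If $T(\lambda)$ is norm closed for every $\lambda\in K^*$, then $K$ is polyhedral.*

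*Proof.* We may assume that $K^*\ne\{0\}$. Fix $e\in\operatorname{int}K$ and let $H=\{\lambda:\langle\lambda,e\rangle=1\}$. By (2.1) the convex set $D=K^*\cap H$ is weak-star compact and generates $K^*$. It suffices to show that $D$ is a polytope.

Let $A\subseteq H$ be a plane and put $P=D\cap A$. For $\lambda\in P$ the cone generated by $P-\lambda$ equals $T(\lambda)\cap(A-\lambda)$, so it is closed. Suppose that $P$ has infinitely many extreme points. Choose extreme points $\lambda_n\to\lambda$ with $\lambda_n\ne\lambda$ and $(\lambda_n-\lambda)/\|\lambda_n-\lambda\|\to d$. By closedness, $\lambda+sd\in P$ for some $s>0$.

For large $n$ the point $\lambda_n$ is not on the line $\lambda+Rd$, since it would then lie strictly between $\lambda$ and $\lambda+sd$. Passing to a subsequence, we may assume that all $\lambda_n$ lie strictly on one side of this line. Then
$$\lambda_n-\lambda=\alpha_nsd+\beta_n(\lambda_1-\lambda),$$
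where $\alpha_n,\beta_n\to0$ and both are positive for large $n$. So $\lambda_n$ is interior to the triangle with vertices $\lambda$, $\lambda+sd$, $\lambda_1$, which is a contradiction. By Klee's theorem, every finite-dimensional affine section of $D$ is therefore a polytope.

It remains to exclude the case where $D$ is infinite dimensional. In that case choose linearly independent $\lambda_n\in D$ and put
$$\lambda=\sum_{n\ge1}2^{-n}\lambda_n\in D,\qquad U=(D-\lambda)\cap(\lambda-D).$$
The set $U$ is symmetric, convex and weak-star compact. It is infinite dimensional, as it contains all the vectors $2^{-n-1}(\lambda_n-\lambda_{n+1})$. By the bipolar theorem, $U$ is the unit ball of the dual of $Z$ equipped with the seminorm $u\mapsto\max_{\mu\in U}\langle\mu,u\rangle$. Every section of $U$ by a finite-dimensional subspace of its span is an intersection of two polytopes. This contradicts the theorem of Lindenstrauss. □

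**Theorem 5.1.** *Let $K$ be a closed convex cone with nonempty interior in a Banach space $Z$. The following are equivalent.*

*i) $K$ is polyhedral.*

*ii) Every Slater program with constraint cone $K$, on any Banach space $X$, has a regular ε-saddle point for every $\varepsilon>0$.*

*If $K$ is not polyhedral, there is a Slater program with continuous affine $f$ and $g$, on a closed hyperplane $X$ of $Z$, which has no regular ε-saddle point for any $\varepsilon<1$.*

*Proof.* Theorem 4.1 shows that i) implies ii). Suppose that $K$ is not polyhedral. By Lemma 5.1 there are $\lambda_0\in K^*$ and $d\in\operatorname{cl}T(\lambda_0)\setminus T(\lambda_0)$ with $\|d\|=1$. Thus

$$\lambda_0+td\notin K^*,\quad\forall t>0.\tag{5.1}$$

In particular $d\notin K^*$. Since $\operatorname{int}K$ is dense in $K$, there is $u_0\in\operatorname{int}K$ with $\langle d,u_0\rangle=-1$. Define
$$X=\ker d,\qquad f(x)=\langle\lambda_0,u_0+x\rangle,\qquad g(x)=-(u_0+x).$$
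The origin is a Slater point and $f\ge0$ on $S$, so this is a Slater program. Its Lagrangian is $L(x,\lambda)=\langle\lambda_0-\lambda,u_0+x\rangle$.

Let $(x,\lambda)$ be a regular ε-saddle point. As $L(\cdot,\lambda)$ is bounded below on $\ker d$, we have $\lambda=\lambda_0-td$ for some real $t$. By (5.1), $t\ge0$. If $t>0$, then $d=(\lambda_0-\lambda)/t\in T(\lambda)$. If $t=0$, then $d\in\operatorname{cl}T(\lambda)$ by the choice of $d$.

The left inequality in (2.3) says that $\langle h,g(x)\rangle\le\sqrt\varepsilon\|h\|$ for all $h\in T(\lambda)$. By continuity this also holds for $h=d$. Since $\langle d,g(x)\rangle=1$, we get $\varepsilon\ge1$. □

When $Z$ is infinite dimensional, so is the space $X$ just constructed. Our last result shows that for semi-infinite programming this cannot be avoided.

We use the following reduction theorem of Borwein (1981). Suppose that a Slater program on $R^n$ has a finite-valued objective and constraints $g_\tau(x)\le0$, jointly continuous in $(x,\tau)$, with $\tau$ in a compact metric space. Then some subprogram with at most $n$ of these constraints has the same value.

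**Theorem 5.2.** *Let* (MP) *be a Slater program with $X=R^n$ and $f$ finite-valued. Let $Z=C(\Omega)$ for a compact metric space $\Omega$, and let $K$ be the cone of nonnegative functions. Then the conclusion of Theorem 4.1 holds for some $\lambda\in\operatorname{Max}\Lambda$ supported on at most $n$ points.*

*Proof.* Here $K^*$ consists of the nonnegative measures on $\Omega$, and the norm of such a measure is its mass. For small $s>0$ the constraints $g_\tau+s\le0$ define a Slater program. Its value is at least $v+s\|\mu\|$ for each $\mu\in\Lambda$. Borwein's theorem and Theorem 2.2 give $\lambda_s\in K^*$, supported on at most $n$ points, with
$$L(z,\lambda_s)+s\|\lambda_s\|\ge v+s\|\mu\|,\quad\forall z\in R^n,\ \mu\in\Lambda .$$
Letting $z$ run through a feasible minimizing sequence of (MP) gives $\|\lambda_s\|\ge\|\mu\|$. Taking $z=\hat x$ shows that $\lambda_s$ stays bounded as $s\to0$.

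Along a sequence $s\to0$ the atoms and weights of $\lambda_s$ converge. The limit $\lambda$ has at most $n$ atoms, belongs to $\Lambda$, and has the largest mass in $\Lambda$. Hence $\lambda\in\operatorname{Max}\Lambda$.

If $\lambda=0$, then (4.1) is trivial. Otherwise let $\beta$ be the least weight of an atom of $\lambda$. For $\mu\in K^*$ and $u\le0$ we have
$$\langle\mu-\lambda,u\rangle\le\sum_{\tau\in\operatorname{supp}\lambda}\big(\mu\{\tau\}-\lambda\{\tau\}\big)u(\tau)\le\beta^{-1}\|\mu-\lambda\|\,|\langle\lambda,u\rangle| .$$
Thus (4.1) holds, and the rest of the proof of Theorem 4.1 applies unchanged. □
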